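# Non-additivity of quantum reading capacity: Locks, keys, and asymptotically tight bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory cell is a family of quantum channels, and its quantum reading capacity is the largest rate at which an adaptive reader can recover classical data written as a sequence of these channels. We ask whether two memories read together can hold more than the sum of what they hold separately. For finite families of finite-dimensional channels, we show that they can: two cells of arbitrarily small capacity can have arbitrarily large joint capacity. Additivity already fails for a binary cell with a qubit probe. We prove that the converse bound of Das and Wilde equals the supremum of the capacity that a cell can add to a second cell with no probe input. For a cell with a $d$-dimensional probe and capacity at most $c$, the largest violation of additivity with such a second cell is $(1+o(1))\min_{u>0}\{c/u+d\log_2(1+u)\}$ as $c,d\to\infty$. In the same limit, this expression also gives the largest gain from entanglement shared by the encoder and the reader. Our main tool is a strong converse bound for adaptive reading that can lie arbitrarily far below the Das–Wilde bound.

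## I. Introduction

A capacity measures the value of a device used on its own. Whether it also measures the value of the device alongside others depends on additivity. The quantum and private capacities of quantum channels fail to be additive [6], [7], and the protocols that show this send entangled inputs into the two channels.

Quantum reading [1], [2] is a communication task in which the encoder is entirely classical. She stores a message by choosing a sequence of channels from a fixed family, called a memory cell, and the reader probes each channel once. Lupo and Pirandola [4] showed that probes entangled across several copies of one cell can outperform product probes. Das and Wilde [3] defined the reading capacity $C$ with arbitrary adaptive operations between calls. They bounded it by an amortized Holevo information, which we denote by $\Delta$, and gave a strong converse for environment-parametrized cells. Singh, Huang, and Wilde [5] recently obtained an efficiently computable converse from the Belavkin–Staszewski relative entropy. They also recovered a single-letter formula of Pascual Abraldes and Winter for cells of classical–quantum channels.

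These results concern repeated use of a single cell. In particular, the superadditivity in [4] compares probes of different block lengths, and is already accounted for in $C$. To our knowledge, the corresponding question for the capacity itself has not been raised. If two different cells $\mathcal S$ and $\mathcal T$ are read together, is
$$C(\mathcal S\otimes\mathcal T)=C(\mathcal S)+C(\mathcal T)\,?$$
The converse bounds just mentioned cannot refute this identity, because each is at least $\Delta$, and $\Delta$ is subadditive (Section IV).

In this paper we show that the identity fails, and we determine how large the failure can be. All cells are finite and finite-dimensional, with no energy constraint. A *state cell* is one that takes no probe and simply emits a state. Our results are as follows.

1. For all $\varepsilon,A>0$ there are explicit cells with $C(\mathcal S),C(\mathcal T)\le\varepsilon$ and $C(\mathcal S\otimes\mathcal T)\ge A$ (Theorem 4).
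2. The bound $\Delta(\mathcal S)$ equals the supremum of $C(\mathcal S\otimes\mathcal T)-C(\mathcal T)$ over state cells $\mathcal T$ (Theorem 1).
3. Over cells $\mathcal S$ with probe dimension $d$ and capacity at most $c$, and state cells $\mathcal T$, the largest violation of additivity is asymptotic to
$$G_d(c):=\min_{u>0}\Big\{\frac cu+d\log_2(1+u)\Big\}\tag{I.1}$$
as $\min\{c,d\}\to\infty$ (Theorem 5). This behaves as $2\sqrt{cd\log_2e}$ for $c\ll d$ and as $d\log_2(c/d)$ for $c\gg d$.

Our main examples pair a *key*, which emits a short quantum fingerprint [12] of a long string, with a *lock*, which can reveal the string when probed with that fingerprint. The difficulty is to show that the lock alone has small capacity. A reader who uses entangled probes gains quantum information even from failed attempts, and might accumulate it into a key. We rule this out by giving him a classical record, conditioned on which his quantum memory is independent of the message (Theorem 2).

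Several ingredients have earlier origins. Theorem 2 extends the classical simulation method of quantum metrology [13] to maps that do not preserve the trace. Its last step is the classical argument for a strong converse with feedback [16]. We apply it using the Gaussian (Scrooge) ensembles of [14]. The supremum in item 2 is a potential capacity in the sense of [10], and its evaluation uses a padding in the spirit of Shor's channel extension [11]. The random probes in Theorem 3 are related to Raz's classical protocol for the vector-in-subspace problem [15].

Section II fixes notation, and Section III introduces the cells that we use. Section IV gives the operational meaning of $\Delta$. Section V contains the two general bounds, and Section VI the examples. Section VII treats shared entanglement and adaptivity, and Section VIII concludes.

## II. Preliminaries

### A. Memory cells and reading capacities

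We write $\log$ for $\log_2$, $h$ for the binary entropy, and $\phi=|\phi\rangle\langle\phi|$ for a unit vector $|\phi\rangle$. All quantum systems are finite-dimensional.

A *memory cell* is a finite family $\mathcal S=\{\mathcal N^x_{B'\to B}\}_{x\in\mathcal X}$ of quantum channels. Its *probe dimension* is $d=\dim B'$, and it is a *state cell* if $d=1$. The product of $\mathcal S$ and $\mathcal T=\{\mathcal M^z\}_z$ is $\mathcal S\otimes\mathcal T=\{\mathcal N^x\otimes\mathcal M^z\}_{x,z}$.

An $n$-call reading protocol [3] assigns a codeword $x^n(m)$ to each of $M$ equiprobable messages. The reader prepares $\rho_{R_1B_1'}$, and the $i$th call applies $\mathcal N^{x_i(m)}$ to $B_i'$. Between calls he applies channels $\mathcal A^i_{R_iB_i\to R_{i+1}B'_{i+1}}$. At the end he measures $R_nB_n$ with a POVM $\{\Lambda^m\}$. The rate is $\frac1n\log M$.

The capacity $C(\mathcal S)$ is the supremum of the rates achievable with vanishing error. The non-adaptive capacity $C_{\rm NA}(\mathcal S)$ requires all probes, which may be entangled with each other and with an idler, to be prepared in advance. The strong converse capacity $\widetilde C(\mathcal S)$ is the infimum of the rates above which the success probability must tend to zero. Thus $C_{\rm NA}\le C\le\widetilde C$.

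For an ensemble $\{p(x),\rho^x_{RB'}\}$, let $\rho_{XRB'}$ be the associated classical–quantum state, and let $\omega_{XRB}$ be that of $\{p(x),\mathcal N^x(\rho^x_{RB'})\}$. By [3, Theorem 2],
$$C(\mathcal S)\le\Delta(\mathcal S):=\sup\big[I(X;RB)_\omega-I(X;RB')_\rho\big],\tag{II.1}$$
where the supremum is over all ensembles and all dimensions of $R$.

### B. Relative entropy and Holevo information

We use the following standard facts [17], [18]. The Holevo information satisfies
$$\chi(\{p(x),\sigma^x\})=\min_\tau\sum_xp(x)D(\sigma^x\|\tau),\qquad\max_p\chi=\min_\tau\max_xD(\sigma^x\|\tau),\tag{II.2}$$
and the first minimum is attained at the average state. By the Holevo–Schumacher–Westmoreland (HSW) theorem, $\max_p\chi$ is the capacity of the state cell $\{\sigma^x\}$.

The relative entropy is jointly convex. For states $\alpha,\beta,\sigma,\tau$ and $t\in(0,1)$,
$$\tau\le2^\kappa\sigma\ \Longrightarrow\ D(\alpha\|\tau)\ge D(\alpha\|\sigma)-\kappa,\tag{II.3}$$
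$$D(t\alpha+(1-t)\beta\|\tau)\ge tD(\alpha\|\tau)-1.\tag{II.4}$$
The first follows from operator monotonicity of the logarithm. The second holds because a binary ensemble has Holevo information at most one.

Finally, for a Haar-random unit vector $\psi\in\mathbb C^d$ with $d\ge2$,
$$\Pr\big[|\langle\phi|\psi\rangle|^2\ge t\big]=(1-t)^{d-1}.\tag{II.5}$$

## III. Unravellings, lock cells, and key cells

**Definition 1 (Unravelling).** An unravelling of $\{\mathcal N^x\}_x$ is a decomposition
$$\mathcal N^x=\sum_{k\in\mathsf K}w(k|x)\,\mathcal E_k,\tag{III.1}$$
where $\mathsf K$ is finite, $w(k|x)\ge0$, and the $\mathcal E_k$ are completely positive maps that do not depend on $x$. Each state $\rho$ of $B'$ then defines a classical channel
$$W_\rho(k|x):=w(k|x)\operatorname{Tr}\mathcal E_k(\rho).$$
The *value* $U$ of the unravelling is the maximum over $\rho$ of the Shannon capacity of $W_\rho$.

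The maps $\mathcal E_k$ need not preserve the trace, and the weights need not sum to one. The rows of $W_\rho$ sum to one because $\mathcal N^x$ preserves the trace.

**Definition 2 (Lock and key).** Let $\phi_1,\dots,\phi_N$ be pure states on $\mathbb C^d$, and let $\eta\in(0,1)$. The *key* is the state cell $\mathcal K=\{\phi_x\}_x$. The *lock* $\mathcal L$ consists of the channels
$$\mathcal L^x(\rho)=\eta\operatorname{Tr}[\phi_x\rho]\,|x\rangle\langle x|+\operatorname{Tr}[(I-\eta\phi_x)\rho]\,|\bot\rangle\langle\bot|,\tag{III.2}$$
where $|1\rangle,\dots,|N\rangle,|\bot\rangle$ are orthonormal.

The next lemma unravels the failure outcome $\bot$ with weights bounded independently of $d$ and $N$.

**Lemma 1.** There are a finite POVM $\{E_k\}$ and weights $0\le w(k|x)\le(1-\eta)^{-1}$ such that $\sum_kw(k|x)E_k=I-\eta\phi_x$ for every $x$.

*Proof.* Let $\xi$ be a standard complex Gaussian vector in $\mathbb C^d$, and put
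$$w(\xi|x)=\frac1{1-\eta}\exp\Big(-\frac\eta{1-\eta}|\langle\phi_x|\xi\rangle|^2\Big).$$
This is the density, relative to the law of $\xi$, of the complex Gaussian with covariance $I-\eta\phi_x$. Hence
$$\mathbb E\,|\xi\rangle\langle\xi|=I,\qquad\mathbb E\,w(\xi|x)|\xi\rangle\langle\xi|=I-\eta\phi_x\quad\text{for all }x.$$
The mean of an integrable random vector in a finite-dimensional space lies in the convex hull of its range. All these identities therefore hold for some finitely supported distribution $\{\mu_k,\xi_k\}$. Take $E_k=\mu_k|\xi_k\rangle\langle\xi_k|$ and $w(k|x)=w(\xi_k|x)$. ∎

## IV. Reading with the help of a second memory cell

A state cell allows the encoder to supply the reader with a probe that suits the symbol being read.

**Lemma 2.** Let $\mathcal T=\{\tau^z_{RB'}\}_z$ be a state cell. For every distribution $p(z)$ and every function $x(z)$,
$$C(\mathcal S\otimes\mathcal T)\ge\chi\big(\{p(z),\mathcal N^{x(z)}(\tau^z_{RB'})\}\big).$$
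Moreover, every lock and its key satisfy
$$C(\mathcal L\otimes\mathcal K)\ge\eta\log N,\qquad C(\mathcal K)\le\log d.\tag{IV.1}$$

*Proof.* Use $n+1$ calls. Write $z_i$ in the $\mathcal T$ part of call $i$ and $x(z_i)$ in the $\mathcal S$ part of call $i+1$. The reader uses the system $B'$ emitted in call $i$ as his probe in call $i+1$. He obtains $\bigotimes_i\mathcal N^{x(z_i)}(\tau^{z_i})$, and the HSW theorem applies. For a lock and its key, this procedure gives an $N$-ary erasure channel with erasure probability $1-\eta$. The bound on $C(\mathcal K)$ is the Holevo bound. ∎

**Theorem 1.** All memory cells $\mathcal S,\mathcal T$ satisfy $C(\mathcal S\otimes\mathcal T)\le\Delta(\mathcal S\otimes\mathcal T)\le\Delta(\mathcal S)+\Delta(\mathcal T)$. Furthermore,
$$\Delta(\mathcal S)=\sup_{\mathcal T\text{ a state cell}}\big[C(\mathcal S\otimes\mathcal T)-C(\mathcal T)\big].\tag{IV.2}$$

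*Proof.* We begin with the converse part. Take an input ensemble for $\mathcal S\otimes\mathcal T$, labelled by $(x,z)$. Apply $\mathcal N^x$ first, counting the other probe as part of the reference. By the chain rule, the information about $XZ$ is the information about $X$ plus the information about $Z$ given $X$. The former increases by at most $\Delta(\mathcal S)$. The latter does not increase, by data processing for each $x$. In the same way, applying $\mathcal M^z$ adds at most $\Delta(\mathcal T)$. Together with (II.1), this proves the first claim.

For a state cell, $R$ and the output $B$ are in a product state given $Z$. Hence
$$I(Z;RB)-I(Z;R)=H(B|R)-H(B|Z)\le I(Z;B),$$
and $\Delta(\mathcal T)=C(\mathcal T)$. The supremum in (IV.2) is therefore at most $\Delta(\mathcal S)$.

For the achievability part, fix an ensemble $\{p(x),\rho^x_{RB'}\}$ with average $\bar\rho$, and discard the symbols with $p(x)=0$. Put $D_x=D(\rho^x\|\bar\rho)$ and $D_*=\max_xD_x$. We pad each state with a classical symbol so that all these divergences become equal.

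Choose an integer $J\ge2^{D_*}$. Let $\pi$ be the uniform distribution on $\{1,\dots,J\}$, and set $\nu_{v,\lambda}=\lambda|v\rangle\langle v|+(1-\lambda)\pi$. The divergence $D(\nu_{v,\lambda}\|\pi)$ does not depend on $v$, and it runs continuously from $0$ to $\log J$ as $\lambda$ runs over $[0,1]$. Choose $\lambda_x$ for which it equals $D_*-D_x$, and define
$$\mathcal T=\{\rho^x_{RB'}\otimes\nu_{v,\lambda_x}\}_{x,v}.$$
Every member has divergence $D_*$ from $\bar\rho\otimes\pi$, so $C(\mathcal T)\le D_*$ by (II.2).

Now apply Lemma 2 with $x\sim p$ and an independent uniform $v$. The average output is $\bar\omega\otimes\pi$, where $\bar\omega=\sum_xp(x)\mathcal N^x(\rho^x)$. Thus
$$C(\mathcal S\otimes\mathcal T)\ge\sum_xp(x)\big[D(\mathcal N^x(\rho^x)\|\bar\omega)+D_*-D_x\big]=D_*+I(X;RB)_\omega-I(X;RB')_\rho.$$
Subtracting $C(\mathcal T)$ and optimizing over ensembles completes the proof. ∎

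**Remark 1.** The environment-parametrized bound [3, Theorem 1] is at least $\Delta$. Indeed, if $E$ carries the environment states, then $I(X;RB)\le I(X;RB'E)\le I(X;RB')+I(X;E)$.

The same holds for the Belavkin–Staszewski radius $\inf_{\mathcal M}\max_x\widehat D(\mathcal N^x\|\mathcal M)$ of [5, Corollary 1]. To see this, take $\tau=\mathcal M(\bar\rho)$ in (II.2) and use the chain rule $D(\mathcal N(\rho)\|\mathcal M(\sigma))\le D(\rho\|\sigma)+\widehat D(\mathcal N\|\mathcal M)$, which follows from [19], [20].

## V. Fundamental limits on separate and joint reading

### A. Strong converse bound from an unravelling

**Theorem 2.** If $\mathcal S$ has an unravelling of value $U$, then $\widetilde C(\mathcal S)\le U$.

*Proof.* Fix an $n$-call protocol. For $k^i=(k_1,\dots,k_i)$, define the positive operator
$$\Omega_{k^i}=(\mathcal E_{k_i}\circ\mathcal A^{i-1}\circ\cdots\circ\mathcal A^1\circ\mathcal E_{k_1})(\rho_{R_1B_1'}).$$
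It does not depend on the message. By (III.1), the final state for message $m$ is
$$\sum_{k^n}\Big(\prod_{i=1}^nw(k_i|x_i(m))\Big)\Omega_{k^n}.$$

Let $\rho(k^{i-1})$ be the normalized $B_i'$ marginal of $\mathcal A^{i-1}(\Omega_{k^{i-1}})$. For $i=1$ take the initial probe, and if $\Omega_{k^{i-1}}=0$ take any state. Since the $\mathcal A^i$ preserve the trace,
$$\operatorname{Tr}\Omega_{k^n}=\prod_{i=1}^n\operatorname{Tr}\mathcal E_{k_i}(\rho(k^{i-1})).$$
The success probability is therefore
$$p_{\rm succ}=\frac1M\sum_m\sum_{k^n}P_m(k^n)\,g(m|k^n),\qquad P_m(k^n)=\prod_{i=1}^nW_{\rho(k^{i-1})}(k_i|x_i(m)).\tag{V.1}$$
Here $g(m|k^n)=\operatorname{Tr}[\Lambda^m\Omega_{k^n}]/\operatorname{Tr}\Omega_{k^n}$ is a distribution over messages, chosen arbitrarily if $\Omega_{k^n}=0$. The problem is now classical.

Fix $\delta\in(0,1/2]$. For each $\rho$, let $Q^*_\rho$ be the capacity-achieving output distribution of $W_\rho$, and put $Q_\rho=(1-\delta)Q^*_\rho+\delta/|\mathsf K|$. For all $\rho$ and $x$,
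$$D(W_\rho(\cdot|x)\|Q_\rho)\le U+2\delta,\qquad\sum_kW_\rho(k|x)\log^2\frac{W_\rho(k|x)}{Q_\rho(k)}\le V,$$
where $V=2|\mathsf K|+\log^2(|\mathsf K|/\delta)$. The first inequality follows from (II.2) and $-\log(1-\delta)\le2\delta$. The second follows from $Q_\rho\ge\delta/|\mathsf K|$ and $t\log^2t\le2$ on $[0,1]$.

Let $Q(k^n)=\prod_iQ_{\rho(k^{i-1})}(k_i)$, a distribution that does not depend on $m$. Under $P_m$, the variable $\log(P_m/Q)$ is a sum of $n$ increments. Given the past, each has mean at most $U+2\delta$ and variance at most $V$. Chebyshev's inequality for the martingale of centered increments gives
$$P_m\big[P_m>2^{n(U+3\delta)}Q\big]\le\frac V{n\delta^2}.$$
Splitting the sum in (V.1) according to this event, we obtain
$$p_{\rm succ}\le\frac V{n\delta^2}+\frac{2^{n(U+3\delta)}}M.$$
This tends to zero at every rate above $U+3\delta$, and $\delta$ can be taken arbitrarily small. ∎

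When every $\mathcal E_k$ is a channel, Theorem 2 reduces to [3, Theorem 1] with a classical environment. When the reader sees $k$, the bound is attained.

**Corollary 1.** Suppose that $\mathcal N^x(\rho)=\sum_kw(k|x)\operatorname{Tr}[E_k\rho]\,|k\rangle\langle k|$, where $w\ge0$ and the operators $E_k\ge0$ do not depend on $x$. Then $C_{\rm NA}=C=\widetilde C=U$, the value of this unravelling.

*Proof.* Using the probe $\rho$ in every call realizes the classical channel $W_\rho$. The converse is Theorem 2. ∎

For a lock, let $a_1(\rho)\ge\dots\ge a_N(\rho)$ be the numbers $\operatorname{Tr}[\phi_x\rho]$ in decreasing order. The $j$th largest is at most the mean of the $j$ largest, so
$$a_j(\rho)\le\max_{|\mathcal J|=j}\Big\|\frac1j\sum_{x\in\mathcal J}\phi_x\Big\|_\infty.\tag{V.2}$$

**Corollary 2.** Let $r_1,\dots,r_N>0$ satisfy $\sum_jr_j\le1$. The lock $\mathcal L$ has an unravelling with
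$$\widetilde C(\mathcal L)\le U\le1+\log\frac1{1-\eta}+\eta\max_{\rho,j}\,a_j(\rho)\log\frac1{r_j}.\tag{V.3}$$

*Proof.* For the successful outcomes, take the maps $\rho\mapsto\eta\operatorname{Tr}[\phi_y\rho]\,|y\rangle\langle y|$ with weights $\delta_{xy}$. For the failure outcome, take the maps $\rho\mapsto\operatorname{Tr}[E_k\rho]\,|\bot\rangle\langle\bot|$ with the weights of Lemma 1.

Fix $\rho$. Put $Q(y)=r_j/2$ if $y$ has rank $j$ in the ordering above, and put $Q(k)=\frac12\operatorname{Tr}[E_k\rho]$. If $x$ has rank $j$, then
$$D(W_\rho(\cdot|x)\|Q)=1+\eta a_j\log\frac{\eta a_j}{r_j}+\sum_kw(k|x)\operatorname{Tr}[E_k\rho]\log w(k|x).$$
The last sum is at most $\log\frac1{1-\eta}$, and $\log(\eta a_j)\le0$. The total mass of $Q$ is at most one, so normalizing it does not increase the divergence. The claim follows from (II.2) and Theorem 2. ∎

### B. An upper bound on the gain from a second cell

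The function $G_d(c)$ of (I.1) is increasing in each argument and jointly homogeneous of degree one. It satisfies
$$d\ln\big(1+\sqrt{c/d}\big)\le G_d(c)\le2\sqrt{cd\log e}.\tag{V.4}$$
The upper bound follows from $\ln(1+u)\le u$. For the lower bound, keep the first term of (I.1) when $u\le\sqrt{c/d}$, and the second term otherwise. The substitution $t=u/(1+u)$ gives the equivalent form
$$c+G_d(c)=\min_{0<t<1}\Big\{\frac ct+d\log\frac1{1-t}\Big\}.\tag{V.5}$$

We also need the information available when the probe may depend on the symbol:
$$\chi_*(\mathcal S):=\max_{p,\{\phi_x\}}\chi\big(\{p(x),\mathcal N^x(\phi_x)\}\big).$$
Here the $\phi_x$ are pure states of $B'$. By convexity of $\chi$ in the states, mixed probes give the same maximum.

**Theorem 3.** If $\mathcal S$ has probe dimension $d\ge2$ and $c=C_{\rm NA}(\mathcal S)$, then
$$\Delta(\mathcal S)\le\chi_*(\mathcal S)+2\log d\le c+G_d(c+1)+2\log d+1.\tag{V.6}$$

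*Proof.* For later use, we prove the first inequality for ensembles $\{p(z,x),\rho^{zx}_{RB'}\}$ with an additional classical label $Z$:
$$\begin{aligned}I(Z;RB)_\omega-I(Z;RB')_\rho&\le I(Z;B|R)_\omega\\&\le I(X;B)_\omega+I(ZR;B|X)_\omega\\&\le\chi_*+I(ZR;B'|X)_\rho\\&\le\chi_*+2\log d.\end{aligned}\tag{V.7}$$
The first step uses $I(Z;RB')\ge I(Z;R)$. The second uses $I(Z;B|R)\le I(XZR;B)$ and the chain rule. The third is data processing, and the fourth is the dimension bound. Taking $Z=X$ bounds $\Delta$.

For the second inequality in (V.6), let $p$ and $\{\phi_x\}$ attain $\chi_*$. Fix $t\in(0,1)$ and put $\kappa=(d-1)\log\frac1{1-t}$. Draw $X\sim p$, and then draw $\Psi$ uniformly from the cap $\{\psi:|\langle\phi_X|\psi\rangle|^2\ge t\}$. By (II.5), this cap has Haar measure $2^{-\kappa}$.

Let $\sigma_\psi=\sum_xp(x|\psi)\mathcal N^x(\psi)$, with a fixed arbitrary state used for those $\psi$ that cannot occur. Define
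$$\rho_x=\mathbb E[\Psi\,|\,X=x],\qquad\tau_x=\mathbb E[\sigma_\Psi\,|\,X=x],\qquad\sigma=\int\sigma_\psi\,d\psi,$$
where $d\psi$ is Haar measure. Given $X=x$, the density of $\Psi$ is at most $2^\kappa$, so $\tau_x\le2^\kappa\sigma$. The state $\rho_x$ is invariant under the unitaries that fix $\phi_x$, and $\operatorname{Tr}[\phi_x\rho_x]\ge t$, so $\rho_x\ge t\phi_x$. It follows that
$$\begin{aligned}c&\ge\mathbb E\,D(\mathcal N^X(\Psi)\|\sigma_\Psi)\\&\ge\sum_xp(x)D(\mathcal N^x(\rho_x)\|\tau_x)\\&\ge t\sum_xp(x)D(\mathcal N^x(\phi_x)\|\tau_x)-1\\&\ge t(\chi_*-\kappa)-1.\end{aligned}$$
The first inequality holds because, for each $\psi$, the Holevo information of $\{p(x|\psi),\mathcal N^x(\psi)\}$ is achievable with the fixed probe $\psi$. The second is joint convexity, the third is (II.4), and the fourth follows from (II.3) and (II.2).

Thus $\chi_*\le(c+1)/t+d\log\frac1{1-t}$ for every $t$, and (V.5) completes the proof. ∎

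## VI. Examples of non-additive memory cells

### A. Polynomial locks

**Theorem 4.** Let $q$ be a prime power and $\ell=\lfloor\sqrt{q/\log q}\rfloor$. There is an explicit lock with probe dimension $q^2$ such that
$$\widetilde C(\mathcal L)\le4,\qquad C(\mathcal K)\le2\log q,\qquad C(\mathcal L\otimes\mathcal K)\ge\tfrac12\ell\log q.$$
Moreover, for all $\varepsilon,A>0$ there are a cell $\mathcal S$ and a state cell $\mathcal T$ with $C(\mathcal S),C(\mathcal T)\le\varepsilon$ and $C(\mathcal S\otimes\mathcal T)\ge A$.

*Proof.* Let $x$ range over the $N=q^\ell$ polynomials of degree less than $\ell$ over $\mathbb F_q$. Take $\eta=1/2$ and
$$|\phi_x\rangle=\frac1{\sqrt q}\sum_{s\in\mathbb F_q}|s\rangle|x(s)\rangle.$$
The second and third inequalities are (IV.1).

Distinct polynomials agree at no more than $\ell-1$ points, so $|\langle\phi_x|\phi_y\rangle|\le(\ell-1)/q$ for $x\ne y$. The norm of $\sum_{x\in\mathcal J}\phi_x$ equals that of the Gram matrix, which is at most its largest row sum. Hence (V.2) gives $a_j\le1/j+(\ell-1)/q$. With $r_j=1/(j(j+1))$,
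$$a_j\log\frac1{r_j}\le\frac{\log(j(j+1))}j+\frac{(\ell-1)(2\ell\log q+1)}q\le2+\frac{2\ell^2\log q}q\le4.$$
Corollary 2 now gives $\widetilde C(\mathcal L)\le U\le1+1+2=4$.

For the last statement, assume $\varepsilon\le1$ and put $\gamma=\varepsilon/(4\log q)$. Obtain $\mathcal S$ and $\mathcal T$ from $\mathcal L$ and $\mathcal K$ by replacing each output with an erasure flag with probability $1-\gamma$. To unravel $\mathcal S$, multiply the maps of the previous unravelling by $\gamma$ and add the erasure branch with weight one. This multiplies $U$ by $\gamma$, so $C(\mathcal S)\le4\gamma\le\varepsilon$. Also $C(\mathcal T)\le2\gamma\log q\le\varepsilon$.

In the protocol of Lemma 2, let the reader discard the result whenever the key was erased. This gives an erasure channel that delivers $x$ with probability $\gamma^2/2$. Therefore $C(\mathcal S\otimes\mathcal T)\ge\frac12\gamma^2\ell\log q$, which tends to infinity with $q$. ∎

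**Remark 2.** By Theorem 1, these locks have $\Delta(\mathcal L)\ge(\frac12-o(1))\sqrt{q\log q}$. So $\Delta$ and both bounds in Remark 1 diverge on a family of cells whose capacity is at most four bits.

### B. A binary memory cell with a qubit probe

Consider the qubit POVM
$$E_0=\tfrac12|0\rangle\langle0|,\qquad E_1=\tfrac12|+\rangle\langle+|,\qquad E_2=I-E_0-E_1.$$
For $x\in\{0,1\}$, the cell $\mathcal Q$ performs this measurement and outputs the result $s$ together with a bit $y$. The bit is uniformly random if $s=x$, and it is zero otherwise. We write $V_s(y|x)$ for its distribution.

**Proposition 1.** We have $C(\mathcal Q)<\Delta(\mathcal Q)$. Hence $C(\mathcal Q\otimes\mathcal T)>C(\mathcal Q)+C(\mathcal T)$ for some state cell $\mathcal T$.

*Proof.* Let $I_s(p)$ be the mutual information across $V_s$ when $\Pr[X=0]=p$. Then $I_0(p)=h(p/2)-p$, $I_1(p)=I_0(1-p)$, and $I_2=0$. Corollary 1, with $k=(s,y)$, gives
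$$C(\mathcal Q)=\max_{p,\psi}\,\langle\psi|I_0(p)E_0+I_1(p)E_1|\psi\rangle.$$
The functions $I_0$ and $I_1$ are strictly concave, with maxima at $2/5$ and $3/5$. We may therefore fix a maximizer with $p\in[2/5,3/5]$. The matrix above then has positive entries, so we may take $\psi$ to have positive entries as well. In particular, $\langle\psi|E_s|\psi\rangle>0$ for $s=0,1$.

For $s,x\in\{0,1\}$, let $D_{sx}>0$ be the divergence of $V_s(\cdot|x)$ from the output distribution of $V_s$ at this $p$. Then $I_s'(p)=D_{s0}-D_{s1}$. We have $I_0'(p)\le0\le I_1'(p)$, and at least one of these inequalities is strict. Hence $D_{00}D_{11}<D_{01}D_{10}$.

The two operators $H_x=D_{0x}E_0+D_{1x}E_1$ therefore have the same span as $E_0$ and $E_1$, which share no eigenvector. So there is a symbol $x_0$ with $\langle\psi^\perp|H_{x_0}|\psi\rangle\ne0$, where $\psi^\perp$ is a real unit vector orthogonal to $\psi$.

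In (II.1), take $R$ trivial. Use the probe $\cos\theta|\psi\rangle+\sin\theta|\psi^\perp\rangle$ for $x_0$, and $\psi$ for the other symbol. The input information is $I(X;B')\le h(\sin^2\theta)=o(|\theta|)$ for small $\theta$.

The output information is at least $I(X;Y|S)$. As a function of the probabilities $\alpha_{sx}=\Pr[S=s,X=x]$, this equals
$$\sum_{s=0,1}(\alpha_{s0}+\alpha_{s1})\,I_s\Big(\frac{\alpha_{s0}}{\alpha_{s0}+\alpha_{s1}}\Big).$$
At $\theta=0$ its value is $C(\mathcal Q)$, and its partial derivative in $\alpha_{sx}$ is $D_{sx}$. Consequently,
$$\Delta(\mathcal Q)\ge C(\mathcal Q)+2\theta\Pr[X=x_0]\,\langle\psi^\perp|H_{x_0}|\psi\rangle+o(|\theta|).$$
A small $\theta$ of the appropriate sign proves the first claim, and Theorem 1 gives the second. ∎

### C. Random locks and the largest violation

Let $\Gamma(d,c)$ be the supremum of $C(\mathcal S\otimes\mathcal T)-C(\mathcal S)-C(\mathcal T)$ over state cells $\mathcal T$ and cells $\mathcal S$ with probe dimension $d$ and $C(\mathcal S)\le c$. By Theorem 1, it is also the supremum of $\Delta(\mathcal S)-C(\mathcal S)$ over these $\mathcal S$. To determine it, we need fingerprints such that no probe is close to many of them.

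**Lemma 3.** For $d\ge3$ and $N\ge1$, there are pure states $\phi_1,\dots,\phi_N$ on $\mathbb C^d$ such that $a_j(\rho)\le t_j+\beta_j$ for all $\rho$ and $j$, where
$$t_j=1-\Big(\frac j{9dN}\Big)^{1/(d-2)},\qquad\beta_j=\frac{1+2\ln(4j)}j.$$

*Proof.* Let $\mathcal P_j$ be a maximal set of pure states whose pairwise distances exceed $j^{-1/2}$ in the metric $\sqrt{1-|\langle\phi|\psi\rangle|^2}$. Every pure state has squared overlap at least $1-1/j$ with some member of $\mathcal P_j$. The balls of radius $\frac12j^{-1/2}$ around its members are disjoint, so (II.5) gives $|\mathcal P_j|\le(4j)^{d-1}$.

Choose the $\phi_x$ independently from Haar measure. For fixed $\psi$, (II.5) gives
$$\mathbb E\,(1-|\langle\psi|\phi_x\rangle|^2)^{-(d-2)}=d-1.$$
There are at most $(eN/j)^j$ sets $\mathcal J$ of size $j$. By Markov's inequality and a union bound, with probability at least $1-\sum_{j\ge1}(e/9)^j>0$ we have
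$$\prod_{x\in\mathcal J}(1-|\langle\psi|\phi_x\rangle|^2)^{-(d-2)}\le(4j)^{d-1}\Big(\frac{9dN}j\Big)^j\tag{VI.1}$$
for all $j$, all $\mathcal J$ of size $j$, and all $\psi\in\mathcal P_j$. Fix such a choice of states.

Let $F=\frac1j\sum_{x\in\mathcal J}\phi_x$, and choose $\psi\in\mathcal P_j$ close to a top eigenvector of $F$. Since $0\le F\le I$, we have $\langle\psi|F|\psi\rangle\ge\|F\|_\infty-1/j$. The arithmetic–geometric mean inequality, (VI.1), and $(d-1)/(d-2)\le2$ give
$$1-\langle\psi|F|\psi\rangle\ge(4j)^{-2/j}(1-t_j)\ge1-t_j-\frac{2\ln(4j)}j.$$
Thus $\|F\|_\infty\le t_j+\beta_j$, and (V.2) completes the proof. ∎

**Theorem 5.** As $\min\{c,d\}\to\infty$,
$$\Gamma(d,c)=(1+o(1))\,G_d(c).$$

*Proof.* We first note that
$$\log(cd)=o(G_d(c)).\tag{VI.2}$$
Indeed, (V.4) gives $G_d(c)\ge\sqrt{cd}\,\ln2$ when $c\le d$, and $G_d(c)\ge d\max\{\ln2,\frac12\ln(c/d)\}$ when $c\ge d$. The upper bound on $\Gamma$ now follows from Theorem 3, since $C_{\rm NA}\le C\le c$ and $G_d(c+1)\le(1+1/c)G_d(c)$.

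For the lower bound, let $b=\sup_j\beta_j\log(j(j+1))$, which is a finite absolute constant. Set
$$\eta=1-\frac1c,\qquad c'=c-\log c-b-2,$$
$$L_0=c'+G_{d-2}(c'),\qquad L=\big\lfloor L_0-\log(9d(1+L_0))\big\rfloor.$$
Monotonicity and homogeneity give $G_{d-2}(c')=(1-o(1))G_d(c)$. By (V.4), $\log(1+L_0)=O(\log(cd))$. Hence (VI.2) implies
$$\eta L=c+(1-o(1))\,G_d(c).\tag{VI.3}$$
In particular, $c'$ and $L$ are positive once $c$ and $d$ are large.

Build a lock from Lemma 3 with $N=2^L$, and take
$$r_j=\frac12\Big[\frac1{j(1+L)}+\frac1{j(j+1)}\Big].$$
These numbers sum to at most one. The definitions of $t_j$ and $L$, followed by (V.5), give
$$\log(j(1+L))\le L_0+(d-2)\log(1-t_j)\le\frac{c'}{t_j}.$$
Since $a_j\le\min\{1,t_j+\beta_j\}$, we obtain
$$a_j\log\frac1{r_j}\le1+t_j\log(j(1+L))+\beta_j\log(j(j+1))\le1+c'+b.$$
Corollary 2 yields $\widetilde C(\mathcal L)\le2+\log c+c'+b=c$. Finally, (IV.1) and (VI.3) give
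$$\Gamma(d,c)\ge\eta L-c-\log d=(1-o(1))\,G_d(c).\qquad∎$$

## VII. Shared entanglement and adaptive strategies

Let $C_E(\mathcal S)$ be the reading capacity when the encoder and the reader share unlimited entanglement. The encoder measures her share in a way that depends on the message, and then writes a classical codeword. This differs from the assistance in [4], where the reader holds both entangled systems.

A cell is a bipartite channel that measures the encoder's input to obtain $x$ and returns nothing to her. By [9, Corollary 1], which extends [8], the entanglement-assisted forward capacity of a bipartite channel is the supremum over input ensembles of the increase in the receiver's Holevo information caused by one use. Since the encoder receives nothing, all her operations can precede the reading. Thus $C_E(\mathcal S)$ is the supremum of the left side of (V.7), and
$$\Delta(\mathcal S)\le C_E(\mathcal S)\le\chi_*(\mathcal S)+2\log d.\tag{VII.1}$$

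**Corollary 3.** Consider cells with probe dimension $d$, and let $\min\{c,d\}\to\infty$.

1. The supremum of $C_E-C$ over cells with $C\le c$ is $(1+o(1))G_d(c)$.
2. If also $c/\log d\to\infty$, the supremum of $C-C_{\rm NA}$ over cells with $C_{\rm NA}\le c$ is $(1+o(1))G_d(c)$.

*Proof.* Both upper bounds follow from Theorem 3, (VII.1), and (VI.2). The first lower bound follows from $C_E\ge\Delta$ and Theorem 5.

For the second lower bound, take the lock of Theorem 5 with $c-\log d$ in place of $c$. Regard $\mathcal L\otimes\mathcal K$ as a single cell with probe dimension $d$. In a non-adaptive protocol, let $B^n$ be the lock outputs and $K^n$ the key outputs. Then
$$I(X^n;RB^nK^n)\le I(X^n;RB^n)+n\log d\le nC(\mathcal L)+n\log d\le nc.$$
The first inequality holds because $K^n$ is pure given $X^n$. For the second, the state of $RB^n$ can be produced with the lock alone, and the HSW theorem applies to blocks of $n$ calls.

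Fano's inequality gives $C_{\rm NA}(\mathcal L\otimes\mathcal K)\le c$. On the other hand, (IV.1) and (VI.3) give $C(\mathcal L\otimes\mathcal K)\ge c+(1-o(1))G_d(c)$, because $\log d=o(c)$. ∎

Das and Wilde [3] suspected that adaptive strategies can increase the vanishing-error capacity. The second statement gives the largest size of this increase in the stated regime.

## VIII. Conclusion

The quantum reading capacity is not additive, even though the encoder is classical. The amortized bound $\Delta$ measures the value of a cell in the presence of a state cell, and it can exceed the value of the cell alone by an unbounded factor. For large probe dimension and capacity, $G_d(c)$ gives the largest difference to leading order.

Some questions remain. When both cells have probe dimension at most $d$ and capacity at most $c$, with $c\ge\log d$, our results place the largest violation between $(1-o(1))G_d(c)$ and $(2+o(1))G_d(c)$. We do not know whether two cells can unlock each other so as to reach the upper value. It would also be useful to extend unravellings to bosonic cells with an energy constraint, and to decide whether optical memories show the same effect.
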